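# Sharp Risk Limits for Representations Chosen Before Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a learner predict when its representation is fixed before any label is read? For regression with two candidate groupings of $r$ cells, the optimal risk was known within a factor of three. We determine it within a factor $\min\{2,1+O(r^{-1/2})\}$, uniformly in noise, input evidence, and label count. The exponent is sharp. We also characterize the risk for arbitrary families of groupings, including learned and infinite families, and arbitrary classes of prediction spaces. For equal cells and unit response variance, a kernel formula is accurate to $4\pi\sqrt{J/r}$, where $J$ is the information that labels carry about the grouping. This order is also sharp. Inverting the formula gives label and input budgets with exact leading constants.

## 1 Introduction

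A frozen representation fixes the functions that a supervised readout can express. Its error has two visible sources: the representation may omit part of the target, and scarce labels may estimate the remainder poorly. A third source is harder to measure. The readout must fit responses while still uncertain about which inputs share them.

How do these errors combine? Anonymous (2026, Thm. 1) studies a task whose responses are shared either along rows or along columns. The optimal risk of a learner committed to one choice is located within a factor of three. That uncertainty can cover most targets of interest. The same work leaves learned candidate families open.

Consider a large grid with unit response variance, noise variance $0.25$, uninformative contexts, and on average one label per response. The earlier bounds place the limiting optimal risk between $0.5$ and $1$. We show that it is about $0.734$. An oracle given the grouping explains $53.2\%$ of the response variance, and the best committed learner explains half as much.

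We give three results. A kernel formula describes the optimal risk for every family of groupings, with an error of optimal order (Thm. 1). In the row–column task, the relative error vanishes uniformly over all resources, even when the risk is exponentially small (Thm. 2). Both statements invert to asymptotically exact budgets (Cor. 3).

## 2 Related Work

The closest work is Anonymous (2026). We take from it the row–column model, the oracle benchmark, a shrinkage calculation, and an affinity inequality, and we rederive the last two. We sharpen its main theorem and remove the restrictions to two candidates, Gaussian contexts, and two prediction spaces.

Optimal linear spaces are often spectral. Leading covariance eigenfunctions arise in Gaussian regression with a known prior (Zhu et al., 1997; Ferrari-Trecate et al., 1998), and graph eigenfunctions arise in contrastive learning (HaoChen et al., 2021). Uzan & Weinberger (2024) solve a representation game with unlimited downstream labels. Njaradi et al. (2026) compute the limiting risk of principal components followed by least squares. Here labels are finite, the sharing structure is unknown, and both learning stages are optimized.

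Mutual information bounds the excess Bayes risk over an oracle that knows all parameters (Xu & Raginsky, 2022). That excess decreases with sample size. Our oracle still has to learn the responses, so the excess is not monotone. Controlling an error sequence through its increments follows the outlook of Reeves & Pfister (2019). For bounded labels and $M$ candidates, aggregation on $k$ held-out labels (Catoni, 2004; Juditsky et al., 2008) suggests the balance $k/r+(\log M)/k$ behind our rate. We strike this balance separately at each label threshold, which handles unbounded labels without logarithmic loss or dependence on the noise level.

## 3 Method

### 3.1 Sharing structures and prediction spaces

Inputs have law $P$ on a standard Borel space, and function norms are in $L^2(P)$. A *grouping* maps inputs to cell indices in $\mathbb N$. The true grouping $G$ is drawn from a jointly measurable family with a standard Borel parameter. Side information $Z$ includes pretraining data and the learner's random seed. The law of $(G,Z)$ is known and otherwise arbitrary. Independently of $(G,Z)$ and of one another, draw

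$$\theta_j\overset{\rm iid}\sim\mathcal N(0,\tau^2),\qquad X_i\overset{\rm iid}\sim P,\qquad \xi_i\overset{\rm iid}\sim\mathcal N(0,\sigma^2),$$

and set $f(x)=\theta_{G(x)}$, $Y_i=f(X_i)+\xi_i$, and $a=\sigma^2/\tau^2>0$. An independent mask $S\subseteq[N]$ reveals labels. It is either Bernoulli with rate $\rho$ or uniform of size $m$. A task is *$r$-balanced* if every possible grouping has $r$ cells of mass $1/r$.

Before reading labels, the learner observes $\mathcal A$, which may be $Z$, $(Z,X_{1:N})$, or $(Z,X_{1:N},S)$. It selects a closed subspace $\mathcal F\subseteq L^2(P)$ by a rule from a given nonempty class $\mathfrak F$ of $\mathcal A$-measurable rules. It then fits any $\widehat f\in\mathcal F$ from $\mathcal D=(Z,X_{1:N},S,Y_S)$. The optimal risk is

$$R^*=\inf_{\mathcal F\in\mathfrak F}\ \inf_{\widehat f\in\mathcal F}\ \mathbb E\|\widehat f-f\|^2 .$$

For example, $\mathfrak F$ may allow all $d$-dimensional feature spaces. It may instead require commitment to one grouping from a list learned from $Z$. That list need not contain $G$.

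### 3.2 What does an unknown grouping cost?

Let $K(x)$ count the labeled inputs in the true cell of $x$. Let $(X,Y)$ be a fresh labeled pair and $X'$ another fresh input. Define

$$R_{\rm or}=\tau^2\,\mathbb E\frac{a}{a+K(X)},\qquad T(x,x')=\mathbb E\left[\mathbf 1\{G(x)=G(x')\}\frac{K(x)}{a+K(x)}\,\middle|\,\mathcal A\right].$$

We identify kernels with their integral operators and write $\Pi_{\mathcal F}$ for orthogonal projection. Put

$$L=\tau^2\Big(1-\sup_{\mathcal F\in\mathfrak F}\mathbb E\operatorname{tr}(\Pi_{\mathcal F}T)\Big).\tag{1}$$

This quantity involves no label values. Its accuracy is governed by

$$s=\Pr\{G(X)=G(X')\},\qquad J=I(G;Y_S,Y\mid Z,S,X_S,X).$$

For discrete $G$ we have $J\le H(G\mid Z)$, so $J\le\log M$ with $M$ candidates. Throughout, logarithms are natural and $C$ denotes a universal constant.

**Theorem 1 (arbitrary groupings and spaces).**

(a) For every task and class in Sec. 3.1,

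$$L\le R^*\le L+4\pi\tau^2\sqrt{sJ}.\tag{2}$$

(b) For an $r$-balanced task, $s=1/r$. With exactly $m\ge1$ labels,

$$R^*\le L\left[1+C\Big(1+\frac1a\Big)\Big(\sqrt{\frac Jr}+\frac Jr\log\Big(e+\frac mJ\Big)\Big)\right],\tag{3}$$

where the correction is zero if $J=0$.

(c) For all integers $r,M$ with $70\le\log M\le r$, there are an $r$-balanced task with $M$ candidates and $a=1$, and a class $\mathfrak F$, such that

$$R^*\ge L+\frac{\tau^2}{40}\sqrt{\frac{\log M}{r}}.$$

Thus $(R^*-L)/\tau^2$ vanishes uniformly over balanced problems with $M$ candidates exactly when $\log M=o(r)$. The upper bounds require no separation between candidates. App. A proves (a) and (b), and App. C.1 proves (c).

Infinite families are covered because $J$ is at most the conditional entropy of the partition induced on $(X_S,X)$. For example, let $P=\mathcal N(0,I_D)$, and let $G$ cut an unknown unit direction into $r$ equiprobable intervals. The induced partition is determined by the signs of $(m+1)(r-1)$ affine functions on $\mathbb R^D$. Sauer's bound (Sauer, 1972) allows at most $(n+1)^D$ patterns for $n$ such functions, so $J\le D\log((m+1)r)$. At fixed $a$, it follows that $R^*/L\to1$ whenever $D\log^2(mr)=o(r)$.

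### 3.3 When the factor of three disappears

In the row–column task, $X=(U,V)$ is uniform on $[r]^2$, with $r\ge2$. The grouping is $U$ when $g=+1$ and $V$ when $g=-1$. A representation-first learner sees all inputs and at most $B\le N$ contexts, which are iid $\mathcal N(g\Delta,1)$ with $\Delta\ge0$. It commits to the row functions $\mathcal F_+$ or the column functions $\mathcal F_-$. Its optimal risk, with the worst case taken over $g$, is $R^*_{{\rm RF}(B)}$.

App. B.1 identifies this task with an instance of Sec. 3.1, which defines $L$. With $Q$ the standard normal tail, write

$$c=\tau^2(1-1/r),\qquad p=Q(\Delta\sqrt B),\qquad \Phi=R_{\rm or}+cp\,(1-R_{\rm or}/\tau^2).$$

The earlier bounds are $\max\{R_{\rm or},cp\}\le R^*_{{\rm RF}(B)}\le\min\{\tau^2,R_{\rm or}+2cp\}$.

**Theorem 2 (sharp committed risk).** For all parameters and both mask designs,

$$\max\{R_{\rm or},cp\}\le L\le R^*_{{\rm RF}(B)}\le\min\Big\{2,\ 1+\frac C{\sqrt r}\Big\}L,\tag{4}$$

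$$\Big(1-\frac1{4\sqrt r}\Big)\Phi\le L\le\Phi.\tag{5}$$

For every $r\ge64$, some parameters give $R^*_{{\rm RF}(B)}\ge(1+\frac1{100\sqrt r})\Phi$. For $r\ge128$, the best readout in the retained space $\mathcal F_++\mathcal F_-$ has risk at most $(1+C/\sqrt r)R_{\rm or}$.

The largest relative error of the closed form $\Phi$, over all noise levels and budgets, therefore has order exactly $r^{-1/2}$. Apps. B and C.2 give the proof.

### 3.4 Budgets with exact constants

Suppose the task is balanced and $\mathcal A=Z$. Then $T=(1-R_{\rm or}/\tau^2)T_0$, where $T_0(x,x')=\Pr\{G(x)=G(x')\mid Z\}$. Eq. (1) becomes a product:

$$1-\frac L{\tau^2}=\Big(1-\frac{R_{\rm or}}{\tau^2}\Big)(1-\ell),\qquad \ell=1-\sup_{\mathcal F\in\mathfrak F}\mathbb E\operatorname{tr}(\Pi_{\mathcal F}T_0).\tag{6}$$

Labels control the first factor. Side information and the permitted spaces control the second, and no label budget reaches a risk below $\tau^2\ell$. If all $d$-dimensional spaces are permitted, Fan's maximum principle (Fan, 1949) gives $\ell=\mathbb E\sum_{i>d}\lambda_i(T_0)$, with eigenvalues in decreasing order.

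Let $\psi(\lambda)=\mathbb E[a/(a+\mathrm{Poi}(\lambda))]$. This function decreases continuously and strictly from one to zero.

**Corollary 3 (label and input budgets).** Fix $a$ and a target risk $t\tau^2$, with $0<t<1$, and let $r\to\infty$.

(a) In the setting of (6), with $N=m$, suppose $\ell\to\ell_0<t$ and $J=o(r)$ whenever $m=O(r)$. The least sufficient label count satisfies

$$\frac{m^*}{r}\to\psi^{-1}\Big(\frac{t-\ell_0}{1-\ell_0}\Big).$$

(b) In the row–column task, take $B=N$, fixed $\rho\in(0,1]$, and $\Delta\sqrt r\to\delta\in(0,\infty)$. The least sufficient input count satisfies $N^*/r\to n$, where $n$ is the unique solution of

$$(1-\psi(\rho n))\,(1-Q(\delta\sqrt n))=1-t.$$

Retaining both rows and columns gives $\ell=0$, so the optimal readout needs asymptotically no more labels than the oracle. At $a=0.25$ and $t=0.1$, this is about $3.8r$ labels. The moment readout of Anonymous (2026, Eq. 7) needs about $25r$.

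## 4 Conclusion and Limitations

When structural information is small relative to the number of cells, a label-free kernel determines the best risk of a frozen representation. This replaces a constant-factor description of commitment by an asymptotically exact one and extends it to learned families.

**Known laws.** The learner knows the law of $(G,Z)$, and the downstream inputs are independent of $G$. Estimating that law is a separate problem.

**Computation.** The upper bounds use posterior means, which may be expensive for large families.

**Constants.** Our constant in (4) is large, so the factor two is the useful bound at small $r$. We do not claim that the factor two, or the logarithm in (3), is optimal.

## A Risk Guarantees for Arbitrary Groupings

### A.1 Projection and the lower bound

Write $\mu^G=\mathbb E[f\mid\mathcal D,G]$, $\mu=\mathbb E[f\mid\mathcal D]$, and $\mathcal E=\mathbb E\|\mu^G-\mu\|^2$. The unrestricted Bayes risk is $R_{\rm or}+\mathcal E$.

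On a cell with $k$ labels, $\mu^G$ equals their sum divided by $a+k$. Given $(G,Z,X_{1:N},S)$, these cell values are independent centered Gaussians with variances $\tau^2k/(a+k)$. Hence $\mathbb E[\mu^G(x)\mu^G(x')\mid\mathcal A]=\tau^2T(x,x')$. For any $\widehat f\in\mathcal F$, orthogonality gives

$$\begin{aligned}\mathbb E\|\widehat f-f\|^2&=R_{\rm or}+\mathbb E\|(I-\Pi_{\mathcal F})\mu^G\|^2+\mathbb E\|\widehat f-\Pi_{\mathcal F}\mu^G\|^2\\&=\tau^2\big(1-\mathbb E\operatorname{tr}(\Pi_{\mathcal F}T)\big)+\mathbb E\|\widehat f-\Pi_{\mathcal F}\mu^G\|^2.\end{aligned}\tag{A1}$$

The last term is nonnegative, and it is at most $\mathcal E$ for $\widehat f=\Pi_{\mathcal F}\mu$. Therefore

$$R_{\rm or}\le L\le R^*\le L+\mathcal E.\tag{A2}$$

Unlabeled inputs are independent of the target and the remaining data. Thus $\mathcal E$, $J$, and $R_{\rm or}$ are averages over $|S|$ of their fixed-size values. By concavity of the square root, it suffices to prove $\mathcal E\le4\pi\tau^2\sqrt{sJ}$ for exactly $m$ labels. The case $m=0$ has $\mathcal E=0$, so assume $m\ge1$.

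### A.2 One threshold at a time

Let $D_j=(Z,(X_i,Y_i)_{i\le j})$ and $\omega^2=\tau^2+\sigma^2$. Fix $y\in\mathbb R$, put $q=Q(y/\omega)$, and define

$$F_j^G=\Pr(Y>y\mid D_j,X,G),\qquad F_j=\Pr(Y>y\mid D_j,X),\qquad e_j=\mathbb E(F_j^G-F_j)^2.$$

Given $G$, $Z$, and all inputs, $Y\sim\mathcal N(0,\omega^2)$. Consequently $e_0=0$ and $e_j\le\operatorname{Var}F_j^G\le q(1-q)$.

**The sum is small.** Pinsker's inequality gives $e_j\le\frac12I(G;Y_{j+1}\mid D_j,X_{j+1})$. Later inputs are independent of these variables, so the chain rule yields

$$\sum_{j=0}^me_j\le J/2.\tag{A3}$$

**The sequence rises slowly.** Both $(F_j^G)$ and $(F_j)$ are martingales in their own filtrations, and $e_j=\mathbb E(F_j^G)^2-\mathbb EF_j^2$. Hence

$$e_{j+1}-e_j\le\mathbb E(F^G_{j+1}-F^G_j)^2.$$

Condition on $(D_j,G,X,X_{j+1})$, and let $K_j$ count the first $j$ inputs in the cell of $X$. That cell's response has posterior variance $\sigma^2/(a+K_j)$. So $(Y,Y_{j+1})$ is Gaussian with correlation

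$$\kappa_j=\frac{\mathbf 1\{G(X)=G(X_{j+1})\}}{1+a+K_j}.$$

Gebelein's inequality (Gebelein, 1941) states that $\operatorname{Var}\mathbb E[h(Y)\mid Y']\le\kappa^2\operatorname{Var}h(Y)$ for a Gaussian pair with correlation $\kappa$ and square-integrable $h(Y)$. It bounds the conditional mean squared increment by $\kappa_j^2F_j^G(1-F_j^G)$. Given $G$ and the inputs, $\kappa_j$ is fixed and $F_j^G$ has mean $q$. Concavity gives

$$e_{j+1}-e_j\le q(1-q)\gamma_j,\qquad\gamma_j=\mathbb E\kappa_j^2\le\frac s{(1+a)^2}.\tag{A4}$$

**The last term is small.** Let $1\le n\le m$, suppose $\gamma_j\le\gamma$ for $m-n\le j<m$, and put $d=\gamma q(1-q)$. Eqs. (A3) and (A4) imply

$$\sum_{k=0}^n(e_m-kd)_+\le J/2.$$

If $e_m\le nd$, the sum is at least $\int_0^\infty(e_m-xd)_+\,dx=e_m^2/(2d)$. Otherwise it is at least $(n+1)e_m/2$. Thus

$$e_m\le\sqrt{J\gamma q(1-q)}\ \ \text{if }e_m\le nd,\qquad e_m\le\frac J{n+1}\ \ \text{otherwise}.\tag{A5}$$

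For $n=m$, the first case always holds because $e_0=0$.

### A.3 Integration and the additive bound

A difference of means is the integral of the difference of tails, so $\mu^G(X)-\mu(X)=\int(F_m^G(y)-F_m(y))\,dy$. Minkowski's inequality gives

$$\sqrt{\mathcal E}\le\int\sqrt{e_m(y)}\,dy.\tag{A6}$$

A centered square contains its inscribed disk. Comparing their Gaussian measures gives $(1-2Q(u))^2\ge1-e^{-u^2/2}$, and hence

$$Q(u)(1-Q(u))\le\tfrac14e^{-u^2/2},\qquad\int[Q(u)(1-Q(u))]^{1/4}\,du\le2\sqrt\pi.\tag{A7}$$

Use (A5) with $n=m$ and $\gamma=s/(1+a)^2$. Eqs. (A6) and (A7) give

$$\mathcal E\le4\pi\omega^2\sqrt{J\gamma}=4\pi\tau^2\sqrt{sJ}.\tag{A8}$$

Together with (A2), this proves Thm. 1(a). ∎

### A.4 The relative bound

In a balanced task, $K_j\sim\mathrm{Bin}(j,1/r)$. Jensen's inequality gives $R_{\rm or}\ge\tau^2a/(a+m/r)$. If $m<(1+a)r$, then $\tau^2\le2(1+1/a)R_{\rm or}$, and (3) follows from (A2) and (A8).

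Suppose $m\ge(1+a)r$. The binomial theorem gives $\mathbb E[1/((K_j+1)(K_j+2))]\le r^2/((j+1)(j+2))$. Therefore

$$\gamma_j\le\frac1r\,\mathbb E\frac2{(K_j+1)(K_j+2)}\le\frac{2r}{(j+1)^2}.$$

Apply (A5) with $n=\lceil m/2\rceil$ and $\gamma=8r/m^2$. Since also $e_m\le q(1-q)$,

$$\sqrt{e_m(\omega u)}\le[J\gamma q(1-q)]^{1/4}+\min\{\beta,e^{-u^2/4}\},\qquad\beta=\sqrt{2J/m}.$$

For $\beta>0$, splitting at $|u|=2\sqrt{\log(e+1/\beta)}$ bounds the integral of the minimum by $C\beta\sqrt{\log(e+1/\beta)}$. Hence

$$\mathcal E\le\frac{C\omega^2}m\Big[\sqrt{Jr}+J\log(e+m/J)\Big].$$

In this range $R_{\rm or}\ge\sigma^2r/(2m)$, so $\omega^2/m\le2(1+1/a)R_{\rm or}/r$. Eq. (A2) proves Thm. 1(b). ∎

## B Row and Column Commitment

### B.1 Reduction and the closed form

Pad an adaptive inspection to $B$ distinct contexts. Given $g$, their values are iid and independent of the inputs, so the first $B$ contexts are equally useful. Next, use a fair coin to decide whether to exchange rows with columns and negate the contexts, undoing the exchange in the output. This equalizes a learner's two directional risks and preserves their average.

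Thus $R^*_{{\rm RF}(B)}=R^*$ under a uniform prior on $g$. Here $Z$ consists of $B$ contexts and the seed, $\mathcal A=(Z,X_{1:N})$, and $\mathfrak F$ contains all rules with values in $\{\mathcal F_+,\mathcal F_-\}$.

Put $\eta=\Pr(g=+1\mid Z)$, so that $\mathbb E\min\{\eta,1-\eta\}=p$. For row and column label counts $K_j^\pm$, define

$$w_\pm=\frac1r\sum_{j=1}^r\mathbb E\left[\frac{K_j^\pm}{a+K_j^\pm}\,\middle|\,X_{1:N}\right],\qquad w=\mathbb Ew_\pm=1-R_{\rm or}/\tau^2.$$

The variables $w_+,w_-\in[0,1]$ are iid and independent of $\eta$. Projection onto the wrong space replaces $\mu^G$ by its average. Its cell values are conditionally independent and centered, so this retains a fraction $1/r$ of its expected squared norm. Eq. (A1) gives

$$L=R_{\rm or}+c\,\mathbb E\min\{\eta w_+,(1-\eta)w_-\}\ge R_{\rm or}+cp\,\mathbb E\min\{w_+,w_-\}.\tag{B1}$$

Jensen's inequality, conditional on $\eta$, gives $L\le\Phi$. Since $\min\{w_+,w_-\}\ge w_++w_--1$ and $cp\le\tau^2/2$,

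$$L\ge R_{\rm or}+cp(2w-1)\ge\max\{cp,\ R_{\rm or}/2+cpw\}.\tag{B2}$$

Each summand of $w_+$ is a nondecreasing $[0,1]$-valued function of one row's input count. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so nondecreasing functions of distinct counts have nonpositive covariance. Hence $\operatorname{Var}w_+\le w(1-w)/r$, and (B1) gives

$$\Phi-L\le\frac{cp}2\,\mathbb E|w_+-w_-|\le cp\sqrt{\frac{w(1-w)}{2r}}\le\frac\Phi{4\sqrt r}.$$

The last step uses $\Phi\ge2\sqrt{\tau^2cp\,w(1-w)}$ and $cp\le\tau^2/2$. This proves (5) and the lower bounds in (4).

### B.2 The factor of two

Follow Anonymous (2026, Eq. A4): select the likelier grouping from contexts and use its posterior cell means. The selection errs with probability $p$, independently of inputs, responses, and noise. A wrongly selected cell with $k$ labels has risk

$$\tau^2\left[1-\frac{2k}{r(a+k)}+\frac{k^2/r+k(1-1/r)+ka}{(a+k)^2}\right]=\frac{\tau^2a}{a+k}+c\,\frac{k(2a+k+1)}{(a+k)^2}.$$

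For integers $k\ge0$, the last fraction is at most $2k/(a+k)$. Hence $R^*\le R_{\rm or}+2cpw\le2L$ by (B2).

### B.3 Uniform relative error

We prove that $\mathcal E\le CR_{\rm or}/\sqrt r$ for $r\ge128$. By (A2), this completes (4), since smaller $r$ is covered by the factor two. It also proves the retention claim, because $\mu\in\mathcal F_++\mathcal F_-$.

By averaging, we may fix $m$. Put $\lambda=m/r$ and $t=R_{\rm or}/\tau^2$. Jensen's inequality and the empty-cell event give

$$t\ge\max\{a/(a+\lambda),\ e^{-2\lambda}\}.\tag{B3}$$

If $\lambda<\max\{4,1024a\}$, then $t\ge e^{-8}$, and (A8) with $J\le\log2$ suffices. Assume from now on that $\lambda\ge\max\{4,1024a\}$.

**Reduction to affinity.** This step is Eq. B8 of Anonymous (2026). Discard the contexts, which can only increase $\mathcal E$. Given the inputs, let $p_\pm$ be the two label densities, with covariances $\Sigma_\pm$. Let $\Gamma=\mathbb E\int\sqrt{p_+p_-}$. Then

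$$\mathcal E\le\mathbb E\int\frac{p_+p_-}{2(p_++p_-)}\|\mu^+-\mu^-\|^2\le\frac14\mathbb E\int\sqrt{p_+p_-}\,\|\mu^+-\mu^-\|^2\le2\tau^2\Gamma.$$

For the last step, the normalized density $\sqrt{p_+p_-}$ is centered Gaussian with covariance $2(\Sigma_+^{-1}+\Sigma_-^{-1})^{-1}\preceq2\Sigma_\pm$. Each $\mu^\pm$ is linear in the labels, so its mean squared norm under this density is at most $2\tau^2$.

**Within-row contrasts.** Using only row identities, form $n\ge(m-r)/2\ge m/4$ disjoint pairs of labeled inputs that share a row. Keep the label differences divided by $\sqrt2$. Passing to a statistic can only increase affinity.

Under row sharing, these differences have law $\mathcal N(0,\sigma^2I)$. Under column sharing, their law is $\mathcal N(0,\sigma^2I+\tau^2AA^\top)$. The rows of $A$ are $(\mathbf e_V-\mathbf e_{V'})^\top/\sqrt2$, where the $\mathbf e_v$ are standard basis vectors and the edges $(V,V')$ are iid uniform on $[r]^2$. If $x_k$ are the eigenvalues of $A^\top A/a$, the affinity of these two laws is

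$$\prod_k\left(\frac{2\sqrt{1+x_k}}{2+x_k}\right)^{1/2}\le\prod_k\min\{1,(4/x_k)^{1/4}\}.\tag{B4}$$

**Many large eigenvalues.** Scan the edges while building a matching. Accept an edge if it is not a loop and avoids the current matching. Start a new matching whenever the current one reaches $\nu=\lceil r/8\rceil\le r/4$ edges.

Fewer than $r/4$ vertices are blocked at each step. Each conditional acceptance probability is therefore at least $\frac34(\frac34-\frac1r)\ge\frac12$. By binomial domination and Hoeffding's inequality, at least $n/4$ edges are accepted, except with probability $e^{-n/8}\le e^{-m/32}$. On that event we complete at least $h=\lfloor n/(4\nu)\rfloor\ge\lfloor\lambda/4\rfloor\ge\lambda/8$ matchings.

Each completed matching contributes an orthogonal projection of rank $\nu$ to $A^\top A$. The sum of $h$ such projections has trace at least $hr/8$ and norm at most $h$. If $k$ of its eigenvalues are at least $h/16$, then $hr/8\le kh+rh/16$, so $k\ge r/16$. Thus at least $r/16$ of the $x_k$ are at least $\lambda/(128a)$, and (B4) gives

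$$\Gamma\le e^{-m/32}+(512a/\lambda)^{r/64}.$$

Our assumptions and (B3) give $m/32\ge2\lambda+r/16$, $512a/\lambda\le1/2$, and $a/\lambda\le2t$. Consequently

$$\Gamma\le t\big(e^{-r/16}+2^{11-r/64}\big)\le Ct/\sqrt r,$$

and $\mathcal E\le CR_{\rm or}/\sqrt r$. ∎

## C Sharpness and Budget Inversions

Both constructions below have $a=1$, $N=m$, and no informative side information. Put $b=\tau^2m/(2r)$. We use $\frac12\mathbf 1\{k\ge1\}\le k/(1+k)\le k/2$ and $1-(1-1/r)^m\ge\frac mr(1-\frac m{2r})$. These give

$$\mathbb E\big[\|\mu^G\|^2\mid G,X_{1:m}\big]\le b,\qquad\mathbb E\|\mu^G\|^2\ge b\Big(1-\frac m{2r}\Big).\tag{C1}$$

### C.1 Many candidates

Let inputs be uniform on $[r]^M$, and let $G$ read a uniformly chosen coordinate. Allow $\mathcal F=L^2(P)$, so that $R^*-L=\mathcal E$. Put $H=\log M$ and $m=\lfloor\sqrt{rH}/5\rfloor$. Then $\sqrt{rH}/10\le m\le r/5$.

Compare the conditional label law with $\mathcal N(0,2\tau^2I)$. A cell with $k\ge1$ labels has correlation determinant $2^{-k}(k+1)\ge2^{-(k-1)}$. It therefore contributes at most $\frac12\binom k2\log2$ to the relative entropy. Summing over cells,

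$$I(G;Y_{1:m}\mid X_{1:m})\le\frac{m^2\log2}{4r}\le\frac{H\log2}{100}.$$

Let $G'$ be a posterior draw, independent of $G$ given the data. Fano's inequality gives

$$\Pr(G'=G)\le\frac{\log2}{100}+\frac{\log2}H\le\frac1{48}.$$

Let $v_g$ be the variance of the function $\mu^g$ under $P$. Distinct coordinates are independent, so $\|\mu^g-\mu^{g'}\|^2\ge v_g+v_{g'}$ for $g\ne g'$. Exchangeability of $G,G'$ and Cauchy–Schwarz give

$$\mathcal E=\tfrac12\mathbb E\|\mu^G-\mu^{G'}\|^2\ge\mathbb E[v_G\mathbf 1\{G\ne G'\}]\ge\mathbb Ev_G-\sqrt{\mathbb E\|\mu^G\|^4/48}.$$

By (C1), $\mathbb Ev_G=(1-1/r)\mathbb E\|\mu^G\|^2\ge0.88b$. Conditional Gaussianity and (C1) give $\mathbb E\|\mu^G\|^4\le3b^2$. Therefore $\mathcal E\ge0.63b\ge\tau^2\sqrt{H/r}/40$, which proves Thm. 1(c). ∎

### C.2 Two candidates

Take the row–column task with $r\ge64$, $B=0$, and $m=\lfloor\sqrt r/4\rfloor\ge\sqrt r/8$. The best readout in $\mathcal F$ is $\Pi_{\mathcal F}\mu$, so $\tau^2-R^*=\sup_{\mathcal F}\mathbb E\|\Pi_{\mathcal F}\mu\|^2$.

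Except with probability $m(m-1)/r\le1/16$, no two inputs share a row or a column. For such inputs, labels are iid $\mathcal N(0,2\tau^2)$ under both groupings, so $\mu=(\mu^++\mu^-)/2$. Both branches have the same average $\bar\mu=\sum_iY_i/(2r)$. Hence $\Pi_{\mathcal F_\pm}\mu=(\mu^\pm+\bar\mu)/2$, whose conditional mean squared norm is $b(1+3/r)/4$.

For all other inputs, Jensen's inequality and (C1) bound the conditional mean squared norm by $b$. Thus

$$\tau^2-R^*\le\tfrac{83}{256}b,\qquad\tau^2-\Phi\ge\tfrac12\mathbb E\|\mu^G\|^2\ge\tfrac{126}{256}b.$$

It follows that $R^*-\Phi\ge\frac{43}{256}b\ge\tau^2/(100\sqrt r)$. Since $\Phi\le\tau^2$, this completes Thm. 2. ∎

### C.3 Budget inversions

If $m/r\to\lambda$, Poisson convergence gives $R_{\rm or}/\tau^2\to\psi(\lambda)$. Under the assumptions of Cor. 3(a), Eqs. (2) and (6) yield

$$R^*/\tau^2\to\ell_0+(1-\ell_0)\psi(\lambda).$$

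Under those of Cor. 3(b), with $N/r\to n$, Eqs. (4) and (5) yield

$$R^*_{{\rm RF}(N)}/\tau^2\to1-(1-\psi(\rho n))(1-Q(\delta\sqrt n)).$$

Each limit is continuous, strictly decreasing, and crosses $t$ once. Each finite optimal risk is nonincreasing in its budget, because additional records can be ignored. Evaluating the limits on either side of the crossing proves both claims. ∎
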